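# Complexity of Ideally Tuned Kernel Functions with Several Barrier Terms for Generic Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many interior point iterations a kernel function with $r$ barrier terms can save when its weights, the barrier parameter and the step size are chosen ideally at every iteration. Consider semidefinite problems of order $n$, started at a central point, with between $\eta N$ and $(1-\eta)N$ constraints, where $N=n(n+1)/2$ and $\eta>0$ is fixed. For $r\ge2$ and almost every such problem, the least number of Nesterov–Todd steps that suffices for every accuracy is $\Theta(n^2/\min\{r,n\})$. For almost every linear problem in $n$ variables it is $O(n/\min\{r,n\})$. The weights may have either sign. For $r\ge3$, strictly convex barrier kernel functions and positive step sizes attain the upper bounds. These upper bounds are existence results, since the parameters depend on the optimal solution. The lower bound concerns sufficiently high accuracy and assumes no neighborhood or step size rule.

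**Keywords** Semidefinite optimization, kernel functions, multiple barrier terms, finite termination, lower complexity bounds

**MR(2010) Subject Classification** 90C22, 90C51, 90C60

## 1 Introduction

We study the semidefinite optimization (SDO) problem

$$(P)\quad \min_X\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i,\ \ 1\le i\le m,\quad X\succeq0,$$

together with its dual

$$(D)\quad \max_{y,Z}\ b^Ty\quad\text{s.t.}\quad \sum_{i=1}^m y_iA_i+Z=C,\quad Z\succeq0.$$

All matrices lie in the space $\mathbf S^n$ of real symmetric matrices, of dimension $N=n(n+1)/2$, and the $A_i$ are linearly independent. Replacing $\mathbf S^n$ by the diagonal matrices gives linear optimization (LO).

Kernel-based interior point methods were developed by Peng, Roos and Terlaky [9] and by Bai, El Ghami and Roos [4]. Achache [1] proposed for SDO a kernel function with two barrier terms,

$$t^2-1+\frac{t^{1-q_1}-1}{q_1-1}+\frac{t^{1-q_2}-1}{q_2-1}.$$

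His large-update bound, like that of the later double barrier kernel in [5], does not improve on the bound $O(\sqrt n\log n\log\frac n\epsilon)$ available with one term. The bounds in [9] are also the same for LO and SDO. This leaves open what additional barrier terms are able to do, and whether they can do as much for SDO as for LO.

In this paper we answer these questions when the parameters are chosen ideally. We allow $r$ barrier terms whose real weights may change at every iteration, as may the barrier parameter and the step size. Let $K_r$ be the least number of iterations with which every accuracy can be reached from a central starting point. Put $\nu=\min\{m,N-m\}$. For $n\ge4$, $\nu\ge2$ and $r\ge2$, we prove that almost every SDO problem satisfies

$$\frac{\nu^2}{5\,(2\min\{r,n\}+7)\,n^2}\ \le\ K_r\ \le\ 10\,n\left\lceil\frac{2n}r\right\rceil,\tag{1.1}$$

while almost every LO problem satisfies $K_r\le2\lceil 2n/r\rceil+2$.

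When $\nu$ is proportional to $N$, the two sides of (1.1) have the same order. The iteration count then falls like $1/r$ until $r$ is about $n$, and no further. With enough terms, four iterations suffice for a generic LO problem. A generic SDO problem in this range needs $\Omega(n)$ iterations, whatever kernel functions are used.

The upper bounds do not give an algorithm, because the parameters are constructed from the optimal solution. They are analogous to the finite termination of Richardson's iteration with the reciprocal eigenvalues as step sizes (see [15]). They show that the lower bound, which applies to every tuning rule, has the right order.

The lower bounds of Todd and Ye [13] and of Allamigeon et al. [3] use specially constructed LO problems, and restrict either the method or the neighborhood it follows. Ours holds for almost every problem and has no neighborhood. We know of no earlier matching bounds in terms of the number of barrier terms. The proof combines the idea of indistinguishable instances [7] with a dimension count. For the upper bound we use the parallel Givens factorization of Sameh and Kuck [11].

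Section 2 normalizes the problem, and Section 3 describes the class of algorithms. Section 4 studies the action of the barrier terms near the center. Section 5 proves the iteration bounds, and Section 6 concludes.

We write $A\bullet B=\mathrm{Tr}(A^TB)$, $\|\cdot\|$ for the Frobenius norm and $I$ for the identity. Univariate functions act on symmetric matrices through their eigenvalues, and on vectors entrywise. A *frame* is a matrix in $SO(n)$.

## 2 The Central Starting Point and the Nesterov–Todd Direction

Let $L=\{X\in\mathbf S^n:A_i\bullet X=0,\ 1\le i\le m\}$ and $\ell=\dim L=N-m$. For a strictly feasible pair $(X,Z)$, let $P\succ0$ be the Nesterov–Todd scaling matrix, defined by $PZP=X$. Put

$$D=P^{1/2},\qquad V=D^{-1}XD^{-1}=DZD.$$

We omit the customary factor $1/\sqrt\mu$ from $V$. Any function $\varphi:(0,\infty)\to\mathbb R$ defines a direction, the unique solution of

$$\Delta X\in L,\qquad\Delta Z\in L^\perp,\qquad\Delta X+P\,\Delta Z\,P=-2D\varphi(V)D.\tag{2.1}$$

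We start at a $\mu$-center, that is, a strictly feasible pair with $X^0Z^0=\mu I$. These directions are invariant under congruences $(X,Z)\mapsto(GXG^T,G^{-T}ZG^{-1})$ (cf. [12]), and multiplying $Z$ by a positive constant only rescales $\varphi$ and its argument. We may therefore take $X^0=Z^0=I$. The equality constraints become $X\in I+L$ and $Z\in I+L^\perp$, and they imply

$$X\bullet Z=\mathrm{Tr}(X+Z)-n.\tag{2.2}$$

Optimal pairs exist, and they are the feasible pairs with $XZ=0$.

A problem is now a point $L$ of the Grassmannian $\mathcal G$ of $\ell$-dimensional subspaces of $\mathbf S^n$, and $\dim\mathcal G=\ell m$. "Almost every problem" refers to the invariant measure on $\mathcal G$, or equivalently to Lebesgue measure on the normalized data $(A_1,\dots,A_m)$. The same convention applies to LO.

For mutually orthogonal subspaces $\mathcal A,\mathcal B$ of dimensions $a\le\ell$ and $b\le m$, let $\mathcal G(\mathcal A,\mathcal B)$ consist of the $L$ with $\mathcal A\subset L$ and $\mathcal B\subset L^\perp$. Then

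$$\dim\mathcal G(\mathcal A,\mathcal B)=(\ell-a)(m-b).\tag{2.3}$$

All sets whose dimension we estimate are definable in the real field with exponentiation, which is o-minimal [14]. We use the following facts about definable sets and maps [6, Chapter 4].

- Closure preserves dimension, and images do not increase it.
- If all fibers of a surjection have dimension $e$ (at most $e$), then the dimension of its domain is equal to (at most) that of its image plus $e$.
- A subset of $\mathcal G$ of dimension less than $\ell m$ has measure zero.

The next lemma is a form of generic strict complementarity [2] and of Pataki's rank bound [8]. We include a proof adapted to our normalization.

**Lemma 2.1** *Let $\nu\ge1$. Outside a semialgebraic subset of $\mathcal G$ of dimension less than $\ell m$, every optimal pair has the following properties. The matrix $X+Z$ is nonsingular with simple spectrum, and the ranks $\rho$ of $X$ and $\sigma=n-\rho$ of $Z$ satisfy $\rho\sigma\ge\nu/2$.*

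*Proof* Discard the $L$ with $I\in L$ or $I\in L^\perp$. Then no optimal pair has $X=I$ or $Z=I$. By (2.3), the remaining problems with a given optimal pair have codimension at least $N-1$.

A complementary pair is determined by $S=X-Z$, and $X+Z=|S|$. The $S$ for which $|S|$ is singular or has a multiple eigenvalue form a cone of dimension at most $N-1$. The condition $\mathrm{Tr}|S|=n$ from (2.2) lowers this to $N-2$. This proves the first assertion.

If $\rho(\rho+1)/2>m$, some nonzero element of $L$ has its range inside that of $X$. Moving $X$ along it until the rank drops gives an optimal pair with singular sum, a contradiction. Hence $\ell\le N-\rho(\rho+1)/2\le\sigma n$. Likewise $m\le\rho n$. Since $\max\{\rho,\sigma\}\ge n/2$, we get $\rho\sigma\ge\nu/2$. □

We call $L$ *regular* if all its optimal pairs have these properties.

## 3 The Search Directions and the Generic Algorithm with $r$ Barrier Terms

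As in [1], a *barrier kernel function* is a function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to $+\infty$ at both ends. Fix distinct exponents $q_1,\dots,q_r>1$ and consider

$$\psi(t)=w_0\frac{t^2-1}2+\sum_{j=1}^rw_j\frac{t^{1-q_j}-1}{q_j-1},\qquad w_j\in\mathbb R.\tag{3.1}$$

The usual step for $\psi$, with barrier parameter $\mu$ and step size $\alpha$, is the full step (2.1) with $2\varphi(t)=\alpha\sqrt\mu\,\psi'(t/\sqrt\mu)$. This $\varphi$ belongs to

$$\mathcal F_r=\mathrm{span}\{t,t^{-q_1},\dots,t^{-q_r}\}.$$

**Definition 3.1** A *step of order $r$* is the full step (2.1) for some $\varphi\in\mathcal F_r$. It is a *kernel step* if it arises from a barrier kernel function (3.1) with $\alpha,\mu>0$.

Call $\varphi\in\mathcal F_r$ *proper* if $\varphi'>0$, $\varphi(0+)=-\infty$ and $\varphi(+\infty)=+\infty$. A proper function gives a kernel step: take $\sqrt\mu$ to be its zero, $\psi'(t)=\varphi(\sqrt\mu\,t)$ and $\alpha=2/\sqrt\mu$. Properness is preserved by $\varphi\mapsto a\varphi(\cdot/b)$ for $a,b>0$.

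> **Generic algorithm with $r$ barrier terms**
>
> **Input:** an accuracy $\epsilon>0$ and the center $X=Z=I$.
>
> **while** $X\bullet Z>\epsilon$ **do**
>
> 1. choose $\varphi\in\mathcal F_r$ whose direction (2.1) satisfies $X+\Delta X\succ0$ and $Z+\Delta Z\succ0$;
> 2. set $X:=X+\Delta X$ and $Z:=Z+\Delta Z$.
>
> **end**

Figure 1 The class of algorithms

A *run* is a finite sequence of such steps from $(I,I)$. The algorithm of [1], started at the center, produces runs with $r=2$ for every choice of its parameters.

**Definition 3.2** $K_r$ is the least $k$ such that, for every $\epsilon>0$, some run of at most $k$ steps of order $r$ ends with $X\bullet Z\le\epsilon$. The number $K_r^+\ge K_r$ is defined in the same way with kernel steps only.

We shall use Descartes' rule of signs for real exponents [10, Part V]. It bounds the number of positive zeros of a sum of powers, counted with multiplicity, by the number of sign changes of its coefficients. In particular, a nonzero element of $\mathcal F_r$ has at most $r$ positive zeros. Hence $\mathcal F_n$ interpolates any function on the spectrum of $V$, so *every* direction (2.1) is a step of order $n$.

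## 4 The Barrier Terms and Their Properties near the Center

Let $r\ge2$. Put $d=r$ if $r=2$ or $r$ is odd, and $d=r-1$ otherwise. Since $d-1\ge r/2$,

$$s:=\left\lceil\frac{n-1}{d-1}\right\rceil\le\left\lceil\frac{2n}r\right\rceil.\tag{4.1}$$

In this section all steps have order $d$. When $d$ is odd, they are required to be kernel steps.

By Descartes' rule there are unique $e_0,\dots,e_d\in\mathcal F_d$ with $e_i(t)=(t-1)^i+O((t-1)^{d+1})$. For a polynomial $g(z)=\sum_{i=0}^dc_iz^i$, for $\chi\in\{0,1\}$ and for $\lambda>0$, define

$$\varphi_\lambda=\chi\sqrt\lambda\,e_0+\sum_{i=0}^dc_i\lambda^{1-i}e_i.$$

For bounded $z$ and bounded coefficients we have, as $\lambda\to0$,

$$\varphi_\lambda(1+\lambda z)=\chi\sqrt\lambda+\lambda g(z)+O(\lambda^2),\qquad\varphi_\lambda'(1+\lambda z)=g'(z)+O(\lambda).\tag{4.2}$$

**Lemma 4.1** *Let $d\ge3$ be odd, and let $g$ range over a compact set of polynomials with $c_d>0$ and $g'>0$ on $\mathbb R$. Then $\varphi_\lambda$ is proper for all sufficiently small $\lambda$, uniformly in $g$.*

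*Proof* The function $e_d$ has a zero of order $d$, so its $d+1$ coefficients are nonzero and alternate in sign. Differentiation reverses every sign except that of the coefficient of $t$, which leaves $d-1$ sign changes. Hence $t=1$ is the only positive zero of $e_d'$. Since $d$ is odd, $e_d'>0$ elsewhere, and $e_d$ runs from $-\infty$ to $+\infty$.

Every power occurring in some $e_i'$ also occurs in $e_d'$. Comparing orders at $0$, $1$ and $\infty$ gives a constant $c$ such that, for $t\ne1$,

$$|e_0'|\le c\,e_d',\qquad|e_i'|\le c\,(1+|t-1|^{i-d})\,e_d'\quad(1\le i<d).$$

On $|t-1|\ge z_0\lambda$, with $z_0\ge1$, the other terms of $\varphi_\lambda'$ are therefore $O(\lambda+1/z_0)$ times the term with $i=d$. Fix $z_0$ large. For small $\lambda$ we get $\varphi_\lambda'\ge\frac12c_d\lambda^{1-d}e_d'$ on this set, which also gives the required limits. On $|t-1|\le z_0\lambda$, positivity follows from (4.2). □

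We fix a function $\varphi_*\in\mathcal F_d$ with

$$\varphi_*(t)=t-1+O((t-1)^3).\tag{4.3}$$

For $d=2$ take $e_1$. For odd $d$ take $\varphi_\lambda$ with $\chi=0$, $g(z)=z+z^d$ and one sufficiently small $\lambda$, so that $\varphi_*$ is proper.

Let $\mathcal R$ be the reflection equal to $+1$ on $L$ and $-1$ on $L^\perp$. Put

$$H=-\tfrac12(\mathcal RI)^2,\qquad M_0=-\tfrac12(\mathcal RH)^2.$$

**Lemma 4.2** *Consider strictly feasible pairs tending to $(I,I)$, scalars $\lambda\to0+$ and $v\to1$, and steps for which $F=-\varphi(V)$ satisfies*

$$F=\sqrt\lambda\,(F_0+o(1)),\qquad V+F=vI+\lambda(M+o(1)).$$

*Then the new pairs tend to $(I,I)$, and their scaled matrices satisfy*

$$V_+=vI+\lambda\left(M-\tfrac12(\mathcal RF_0)^2+o(1)\right).$$

*The conclusion holds uniformly over families in which $F_0,M$ are bounded and the hypotheses hold uniformly.*

*Proof* Let $Q$ be the image of $F$ under the reflection in $D^{-1}LD^{-1}$. Since $D\to I$, we have $Q=\sqrt\lambda(\mathcal RF_0+o(1))$. With $Y=V+F$, system (2.1) gives

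$$X_+=D(Y+Q)D,\qquad Z_+=D^{-1}(Y-Q)D^{-1}.\tag{4.4}$$

Both matrices tend to $I$, and so does $T=D_+^{-1}D$. Moreover,

$$V_+^2=D_+^{-1}X_+Z_+D_+=T\,(Y^2-Q^2+QY-YQ)\,T^{-1}.$$

The commutator is $O(\lambda^{3/2})$. Thus $V_+^2=v^2I+\lambda(2M-(\mathcal RF_0)^2+o(1))$, and we take square roots. □

To reach an optimal pair exactly we shall apply a fixed point theorem, so we work with families of runs. Let $U$ be a closed ball in $\mathbf S^n$.

**Definition 4.3** A continuous map $M:U\to\mathbf S^n$ is *$k$-attainable* if there are scalars $\lambda\to0+$ and $v\to1$, and a corresponding sequence of families of $k$-step runs depending continuously on $u\in U$, with the following property. Uniformly in $u$, the final pairs tend to $(I,I)$ and satisfy

$$V=v\big(I+\lambda(M(u)+o(1))\big).$$

The $k$-attainable maps are closed under uniform limits, by a diagonal argument. They are also closed under multiplication by a positive constant, by rescaling $\lambda$. The zero map is $0$-attainable.

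**Lemma 4.4** *Let $M$ be $k$-attainable and $\chi\in\{0,1\}$. The polynomials below have coefficients continuous in $u$.*

(i) *If $g$ is nondecreasing and $\deg g\le d$, then $M-g(M)+\chi H$ is $(k+1)$-attainable. For $d=2$, monotonicity is not needed.*

(ii) *If $f$ is monic of a fixed degree at most $d$, and $a>0$, then $af(M)+\chi H$ is $(k+2)$-attainable.*

(iii) *The constant map $H$ is $1$-attainable, and $M_0$ is $2$-attainable.*

*Proof* For (i), if $d$ is odd, replace $g$ by $g+\delta(z+z^d)$ and let $\delta\to0+$ at the end. Then Lemma 4.1 applies. Take the step with $\varphi(t)=v\varphi_\lambda(t/v)$. By (4.2),

$$F=\sqrt\lambda\,(-\chi I+o(1)),\qquad V+F=v(1-\chi\sqrt\lambda)I+\lambda(M-g(M)+o(1)).$$

Lemma 4.2 gives the claim.

For (ii), if $d$ is odd, add $\delta z^d$ to $f$ and again pass to the limit at the end. Then $f'$ is bounded below uniformly, so $g(z)=z+bf(z)$ is increasing for some $b>0$. For $d=2$ take $b=1$. By (i), $-bf(M)$ is $(k+1)$-attainable, and hence so is $-af(M)$. Now apply (i) with $g(z)=2z$.

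For (iii), apply (i) with $M=0$, $g=0$ and $\chi=1$ to obtain $H$. Next take the step with $\varphi(t)=v\varphi_*(t/v)$. By (4.3), $F=-\lambda(H+o(1))$ and $V+F=vI+O(\lambda^3)$. Lemma 4.2, with $\lambda^2$ in place of $\lambda$, gives $M_0$. □

### 4.1 Control of the Eigenvalues

Call a continuous family of frames $O(u)$ *$k$-available* if $O\,\mathrm{diag}(y)\,O^T+\chi H$ is $k$-attainable for every continuous $y:U\to\mathbb R^n$ and both values of $\chi$. This property is preserved by uniform limits of $O$. The number of barrier terms enters through the next lemma.

**Lemma 4.5** *Suppose that $M=O\,\mathrm{diag}(x)\,O^T$ is $k$-attainable, where $O$ and $x$ are continuous and $x(u)$ always has distinct entries. Then $O$ is $(k+2s)$-available.*

*Proof* Since $U$ is connected, we may label the entries so that $x_1<\dots<x_n$ throughout. Put $x^0=x$. Let $f_j$ be the monic polynomial with simple roots at the $d$ smallest distinct entries of $x^{j-1}$, or at all of them if there are fewer. Put $x^j=f_j(x^{j-1})$.

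To the right of its roots, $f_j$ is positive and increasing. Hence the first $n_j=\min\{n,1+j(d-1)\}$ entries of $x^j$ vanish, and the others are positive and strictly increasing. In particular $x^s=0$.

Replace each $f_j$ by $f_j+\delta p_j$, where $\deg p_j<\deg f_j$. The composition now sends $x$ to $\delta\Lambda_x(p)+O(\delta^2)$, where $\Lambda_x$ is linear in $p=(p_1,\dots,p_s)$. For $i\le n_j$, the contribution of $p_j$ to the $i$-th entry of $\Lambda_x(p)$ is

$$p_j(x_i^{j-1})\prod_{l>j}f_l'(0),$$

and the product is nonzero. We can thus choose $p_1$ to prescribe the first $n_1$ entries. For $j=2,\dots,s$ in turn, we can choose $p_j$ with $p_j(0)=0$ to prescribe the entries $n_{j-1}<i\le n_j$ without changing earlier ones. So $\Lambda_x$ is surjective.

Let $p$ be the least-norm solution of $\Lambda_x(p)=y$, which is continuous in $u$. Apply Lemma 4.4(ii) $s$ times, multiplying by $1/\delta$ and adding $\chi H$ only the last time. The resulting map is $(k+2s)$-attainable. It converges uniformly to $O\,\mathrm{diag}(y)\,O^T+\chi H$ as $\delta\to0+$. □

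### 4.2 Control of the Eigenvectors

A *layer* is a product of rotations in pairwise disjoint coordinate planes. It is *admissible at the frame $O$* if, for each of its planes $(i,j)$, the angle is not a multiple of $\pi/2$ and $(O^THO)_{ij}\ne0$.

**Lemma 4.6** *Let $O$ be $k$-available. Let $G(u)$ be a layer with fixed planes and continuous angles, admissible at $O(u)$ for all $u$. Then $OG$ is $(k+2s)$-available.*

*Proof* Put $\hat H=O^THO$. Choose a continuous diagonal matrix $\Sigma$ such that, on each plane $(i,j)$ with angle $\theta$, the block of $\Sigma+\hat H$ is

$$\hat H_{ij}\begin{pmatrix}\cot2\theta&1\\1&-\cot2\theta\end{pmatrix}.$$

This block has the distinct eigenvalues $\pm\hat H_{ij}/\sin2\theta$. Its eigenvectors are the columns of the rotation by $\theta$.

Let $\Gamma$ be a constant diagonal matrix in which two entries coincide exactly when their indices form a plane of the layer. Let $\Omega$ be a skew matrix, continuous in $u$, such that $\Gamma\Omega-\Omega\Gamma$ is the part of $\hat H$ outside the resulting $1\times1$ and $2\times2$ blocks. Conjugation by $\exp(\Omega/\omega)$ turns $\omega\Gamma+\Sigma+\hat H$ into its block diagonal part plus $O(1/\omega)$. For large $\omega$, the eigenvalue gaps of that part are bounded away from zero.

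Consequently the $k$-attainable map $O(\omega\Gamma+\Sigma)O^T+H$ has simple spectrum for large $\omega$. It has a continuous eigenframe that converges uniformly to $OG$ as $\omega\to\infty$. Apply Lemma 4.5 and pass to the limit. □

**Lemma 4.7** *Let $O_0$ be a frame such that $O_0^THO_0$ has no zero entry, and let $O^*$ be any frame. Every frame $O$ near $O^*$ can be written as $O_0G_1\cdots G_T$ with $T\le5n-6$. Here the $G_t$ are layers with fixed planes and angles continuous in $O$, and $G_t$ is admissible at $O_0G_1\cdots G_{t-1}$.*

*Proof* We first move backwards from $O^*$ to a frame $O'$ in which $H$ has distinct diagonal entries. Suppose a diagonal value is repeated. Since $H$ is not scalar, there is a nonscalar $2\times2$ principal block containing a repeated value. A generic rotation in that plane makes its off-diagonal entry nonzero, and its diagonal entries different from each other and from all the rest. The inverse rotation is admissible at the new frame. The number of indices carrying a repeated value decreases, so at most $n$ admissible rotations lead from $O'$ to $O^*$.

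Parallel Givens elimination [11] gives a surjection $\Theta$ from the torus of dimension $n(n-1)/2$ onto $SO(n)$, in the form of a product of $2n-3$ layers with fixed planes. Explicitly, the entry $(i,j)$ with $i>j$ is eliminated by rotating rows $i-1$ and $i$ at time $n-i+2j-1$.

Consider the path of layers from $O_0$ to $O_0\Theta(\theta)$, and the reversed path from $O'\Theta(\theta')$ to $O'$. The entries of $H$ that admissibility requires to be nonzero are analytic in the angles, and none vanishes identically. On the first path, set all angles to zero. On the second, set the angle of the rotation concerned to $\pi/4$ and the others to zero. The entry is then half the difference of two diagonal entries of $O'^THO'$.

The inadmissible parameters thus form null sets. Their images in $SO(n)$ are null too, since the dimensions agree. By Sard's theorem we may choose admissible $\theta,\theta'$ with $O_0\Theta(\theta)=O'\Theta(\theta')$ and with $\Theta$ a local diffeomorphism at $\theta$. Concatenation gives a path to $O^*$ with at most $2(2n-3)+n$ layers. Varying $\theta$ alone covers a neighborhood of $O^*$ and preserves admissibility. □

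**Lemma 4.8** *Let $n\ge4$ and $\nu\ge2$. For almost every $L$, the matrix $M_0$ has simple spectrum, and $H$ has no zero entry in an eigenframe of $M_0$.*

*Proof* The assertion says that the $n^2$ matrices $M_0^aHM_0^b$, $0\le a,b<n$, are linearly independent. This is the nonvanishing of an analytic function on the connected manifold $\mathcal G$, so one example suffices.

Choose an orthogonal conjugate $J$ of $\sqrt{n/2}\,\mathrm{diag}(1,-1,0,\dots,0)$, close to that matrix, such that $J^2$ has no zero entry. Then

$$\mathrm{Tr}J=\mathrm{Tr}J^3=0,\qquad\|J\|^2=n,\qquad\|J^2\|^2=n^2/2.$$

The diagonal matrices $J'$ with $\mathrm{Tr}J'=0$ and $J\bullet J'=n$ form an affine space whose squared distance from the origin is close to $n$. Those with $\|J'\|^2=n^2/2$ therefore form a sphere of dimension $n-3\ge1$, which spans all traceless diagonal matrices. This sphere lies in none of the hyperplanes $J'_{ii}=\pm J'_{jj}$, $i\neq j$. So it contains a $J'$ whose square has simple spectrum.

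Each of $I+J$ and $J^2+J'$ is orthogonal to each of $I-J$ and $J^2-J'$. Take $L$ containing the first two and orthogonal to the last two. Then $\mathcal RI=J$ and $\mathcal RJ^2=J'$. Hence $H=-\frac12J^2$ and $M_0=-\frac18J'^2$ have the required properties. □

## 5 Complexity Analysis

### 5.1 Upper Iteration Bound

**Theorem 5.1** *Let $r\ge2$.*

(i) *If $n\ge4$ and $\nu\ge2$, then $K_r\le10n\lceil2n/r\rceil$ for almost every SDO problem.*

(ii) *If $1\le m\le n-1$, then $K_r\le2\lceil2n/r\rceil+2$ for almost every LO problem.*

*For $r\ge3$ the same bounds hold for $K_r^+$.*

*Proof* Let $(X^*,Z^*)$ be optimal, and center the ball $U$ at $u^*=\frac12(X^*+Z^*)-I$. We first show that $k+1$ steps suffice if the map $u\mapsto-u$ is $k$-attainable.

Append the step with $\varphi(t)=\lambda^{-1}\varphi_*(t/v)$, disregarding positivity for the moment. Then $F=u+o(1)$. By (4.4), the continuous map $\Phi(u)=\frac12(X_++Z_+)-I$ converges uniformly to $u$. So eventually $u\mapsto u^*+u-\Phi(u)$ maps $U$ into itself, and Brouwer's theorem gives a $u$ with $\Phi(u)=u^*$.

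Since $L\cap L^\perp=\{0\}$, this means $(X_+,Z_+)=(X^*,Z^*)$. Shortening the last step slightly gives strictly feasible pairs with arbitrarily small gap.

For (i), take $L$ regular and as in Lemma 4.8. By Lemmas 4.4(iii) and 4.5, an eigenframe $O_0$ of $M_0$ is $(2+2s)$-available. Since $u^*$ has simple spectrum, the matrices in a small ball $U$ have a continuous eigenframe $O(u)$. Choose $U$ small enough for Lemma 4.7. By Lemma 4.6, $O$ is $k$-available for some $k\le2+2s(5n-5)$. Hence $-u$ is $k$-attainable, and $k+1\le10ns$.

For (ii), Lemmas 4.1–4.5 hold unchanged in the space of diagonal matrices, with $O=I$. Any diagonal $J$ with $\|J\|^2=n$ equals $\mathcal RI$ for some $L$: take $L$ containing $I+J$ and orthogonal to $I-J$. By analyticity, $H$ has distinct diagonal entries for almost every $L$. Lemmas 4.4(iii) and 4.5 then show that $-u$ is $(1+2s)$-attainable.

Both bounds now follow from (4.1). For $r\ge3$ the number $d$ is odd, so every step used is a kernel step. □

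### 5.2 Lower Iteration Bound

Counting parameters alone does not give a lower bound. The optimal pair depends on the same data as the steps, and a sequence of runs may degenerate as its accuracy improves. We handle both difficulties by counting problems and taking limits of subspaces.

Let $n\ge2$ and $\nu\ge1$. Let $\mathcal C$ be the set of pairs $X,Z\succeq0$ with $XZ=0$ whose ranks satisfy $\rho+\sigma=n$ and $\rho\sigma\ge\nu/2$. Put

$$\kappa=\frac{2\nu}{9n^2}\le\frac1{10}.$$

The next lemma is where SDO differs from LO, whose complementarity set is a finite union of flat pieces.

**Lemma 5.2** *The set $\mathcal C$ has dimension at most $N$. If $W\subset\mathbf S^n\times\mathbf S^n$ is a linear subspace of codimension at least $h$, then*

$$\dim(\mathcal C\cap W)\le N-\kappa(h-2).$$

*Proof* A congruence moves any point of $\mathcal C$ to $(I_\rho\oplus0,\,0\oplus I_\sigma)$. Near this point, $\mathcal C$ has the $N$-dimensional chart

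$$X=\begin{pmatrix}I\\B^T\end{pmatrix}(I+S_1)\begin{pmatrix}I&B\end{pmatrix},\qquad Z=\begin{pmatrix}-B\\I\end{pmatrix}(I+S_2)\begin{pmatrix}-B^T&I\end{pmatrix},$$

where $S_1\in\mathbf S^\rho$, $S_2\in\mathbf S^\sigma$ and $B\in\mathbb R^{\rho\times\sigma}$.

Suppose $\mathcal C\cap W$ is nonempty, of dimension $N-c$. It contains a smooth manifold $\mathcal Y$ of that dimension, and we center the chart at a point of $\mathcal Y$.

The functionals $F\bullet X+G\bullet Z$ vanishing on $W$ form a space of dimension at least $h$. Their differentials in the chart annihilate the tangent space of $\mathcal Y$. Hence those with zero differential form a space $\mathcal N$ of dimension at least $h-c$. An element of $\mathcal N$ has $F_{11}=0$, $G_{22}=0$ and $F_{12}=G_{12}$. Its quadratic part in the chart is

$$2F_{12}\bullet(S_1B-BS_2)+F_{22}\bullet B^TB+G_{11}\bullet BB^T.\tag{5.1}$$

This form vanishes on the tangent space of $\mathcal Y$, which has codimension $c$. So its rank is at most $2c$.

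Let $f=\mathrm{rank}\,F_{12}$. The map $S_1\mapsto S_1F_{12}$ has rank $\rho f-f(f-1)/2\ge\rho f/2$. The form (5.1) has no term quadratic in $S_1$, so its rank is at least twice this number. Thus $\rho f\le2c$, and likewise $\sigma f\le2c$. The possible $F_{12}$ have rank at most $4c/n$ and form a set of dimension at most $4c$.

On $S_1=S_2=0$, the eigenvalues of (5.1) are the $\rho\sigma$ sums of an eigenvalue of $G_{11}$ and an eigenvalue of $F_{22}$. At most $2c$ of these sums are nonzero. Hence some eigenvalue $t$ of $G_{11}$ satisfies $\mathrm{rank}(F_{22}+tI)\le2c/\rho$. The possible $F_{22}$ therefore form a set of dimension at most $1+2c\sigma/\rho$. Symmetrically, the bound for $G_{11}$ is $1+2c\rho/\sigma$.

Adding these dimensions gives

$$h-c\le\dim\mathcal N\le2+\frac{2cn^2}{\rho\sigma}.$$

Since $\nu/2\le\rho\sigma\le n^2/4$, we obtain $h-2\le9cn^2/(4\rho\sigma)\le c/\kappa$. □

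**Lemma 5.3** *Let $1\le k\le\nu$, and let $\mathcal A\perp\mathcal B$ have dimensions less than $k$. Let $W\supset\mathcal A\times\mathcal B$ be a subspace of dimension at most $N+2k-1$. Consider the regular $L\in\mathcal G(\mathcal A,\mathcal B)$ that have an optimal pair $(X,Z)$ and an element $\zeta\in L^\perp\setminus\mathcal B$ with*

$$X-I\notin\mathcal A,\qquad Z-I\notin\mathcal B,\qquad(X-I,\zeta)\in W.\tag{5.2}$$

*These $L$ form a set of codimension at least $\nu^2/(5n^2)-3k$ in $\mathcal G(\mathcal A,\mathcal B)$.*

*Proof* Note that $\nu^2/(5n^2)=\frac9{10}\kappa\nu$. By (2.3), fixing $(X,Z)$ confines $L$ to a set of codimension at least $N-2k+1$. Put $e=\dim\{\zeta:(0,\zeta)\in W\}$. Three cases cover all possibilities.

*Case 1: $\zeta\in\mathcal B+\mathbb R(Z-I)$.* For some $\beta\ne0$, the pair $(X,\beta Z)$ lies in $W+\mathbb R(I,0)+\mathbb R(0,I)$. This space has codimension at least $N-2k-1$. Applying Lemma 5.2 for each $\beta$, we find that the possible pairs $(X,Z)$ have dimension at most $N+1-\kappa(N-2k-3)$. The corresponding $L$ have codimension at least $\kappa N-3k$.

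*Case 2: $e\ge\frac9{10}\nu$.* The projection $W_1$ of $W$ onto the first factor has dimension at most $N+2k-1-e$. So $(X,Z)$ lies in $(W_1+\mathbb RI)\times\mathbf S^n$, which has codimension at least $e-2k$. By Lemma 5.2, the possible pairs have dimension at most $N-\kappa(e-2k-2)$. The corresponding $L$ have codimension at least $\kappa e-3k$.

*Case 3: $e<\frac9{10}\nu$ and $\zeta\notin\mathcal B+\mathbb R(Z-I)$.* The possible triples $(X,Z,\zeta)$ have dimension at most $N+e$. By (2.3), the additional condition $\zeta\in L^\perp$ raises the codimension by $\ell-\dim\mathcal A-1\ge\nu-k$. The corresponding $L$ have codimension at least $\nu-e-3k\ge\kappa\nu-3k$. □

**Theorem 5.4** *Let $n\ge2$, $\nu\ge1$, $r\ge1$ and $\bar r=\min\{r,n\}$. For almost every SDO problem there is an $\epsilon_0>0$ such that every run with*

$$k<\frac{\nu^2}{5(2\bar r+7)n^2}\tag{5.3}$$

*steps of order $r$ ends with $X\bullet Z\ge\epsilon_0$. This remains true if the exponents are chosen anew at each step and the primal and dual step sizes differ. With $\bar r=n$ it holds for arbitrary functions $\varphi$ in* (2.1).

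*Proof* By the last paragraph of Section 3, we may assume $r\le n$. A step is specified by $p=2r+3$ real parameters: $r+1$ weights, $r$ exponents and two step sizes. Zero steps are allowed, so it is enough to treat the largest $k$ satisfying (5.3). We may assume $k\ge1$, and clearly $k<\nu$.

*Step 1: the dimension of the set of records.* The *record* of a run at step $j\le k$ consists of the parameters of steps $1,\dots,j$ and the directions of steps $1,\dots,j-1$. Let $\mathcal A$ and $\mathcal B$ be the spans of these primal and dual directions, with dimensions $a,b<k$. The record determines the matrices $P$ and $R$ in the equation $\Delta X+P\Delta ZP=R$ of step $j$.

Since (2.1) has a unique solution, the problems producing a given record are exactly those in $\mathcal G(\mathcal A,\mathcal B)$. The pairs consisting of a problem and a parameter sequence have dimension at most $\ell m+pk$. Hence the records with given $j,a,b$ have dimension at most $\ell m+pk-(\ell-a)(m-b)$.

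To a record and a real number $t$ we attach the subspace

$$W=\{(\xi,\zeta):\ \xi+tP\zeta P\in\mathbb RR+\mathcal A+P\mathcal BP\}.$$

It contains $\mathcal A\times\mathcal B$ and has dimension at most $N+2k-1$. Identify subspaces with their orthogonal projectors, and let $\mathcal T_{j,a,b}$ be the closure of the set of all resulting triples $(\mathcal A,\mathcal B,W)$. Every triple in this closure satisfies the hypotheses of Lemma 5.3, and

$$\dim\mathcal T_{j,a,b}\le\ell m+pk+1-(\ell-a)(m-b).$$

Let $\mathcal E$ be the union of the sets in Lemma 5.3 over all these triples and all $j,a,b$. By (5.3),

$$\dim\mathcal E\le\ell m+(p+3)k+1-\frac{\nu^2}{5n^2}<\ell m.$$

Exchanging the primal and dual roles, with $P^{-1}$ in place of $P$, gives a second set $\mathcal E'$ with the same bound.

*Step 2: passing to the limit.* Let $L$ be regular, and suppose that a sequence of $k$-step runs has final gap tending to zero. It suffices to show that $L\in\mathcal E\cup\mathcal E'$.

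By (2.2) the final pairs are bounded, so along a subsequence they converge to an optimal pair $(X^*,Z^*)$. For each $i\le k$, we may also assume that the spans of the first $i$ primal and dual directions have constant dimensions and converge. Call their limits $\mathcal A_i\subset L$ and $\mathcal B_i\subset L^\perp$. Then $X^*-I\in\mathcal A_k$ and $Z^*-I\in\mathcal B_k$.

Let $j$ be the least index with $X^*-I\in\mathcal A_j$ or $Z^*-I\in\mathcal B_j$. Since $X^*$ and $Z^*$ are singular, $j\ge1$. By symmetry, assume $X^*-I\in\mathcal A_j$.

In each run, the $j$-th primal direction then lies outside the span of the earlier ones. Write its component orthogonal to that span as $\alpha\xi$, with $\|\xi\|=1$ and $\alpha\ne0$. Write the corresponding dual component as $\beta\zeta$, where $\zeta\in L^\perp$ is a unit vector orthogonal to the earlier dual directions. If $\beta=0$, choose any such $\zeta$, which is possible because $k<m$. The equation of step $j$ shows that $(\xi,\zeta)\in W$ for $t=\beta/\alpha$.

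Pass to a subsequence along which $\xi$, $\zeta$ and $W$ converge, and use the same letters for the limits. Then

$$(\mathcal A_{j-1},\mathcal B_{j-1},W)\in\mathcal T_{j,a,b},\qquad(\xi,\zeta)\in W,\qquad\mathcal A_j=\mathcal A_{j-1}\oplus\mathbb R\xi,$$

and $\zeta\in L^\perp\setminus\mathcal B_{j-1}$. By the minimality of $j$, we have $Z^*-I\notin\mathcal B_{j-1}$, and $X^*-I\in\gamma\xi+\mathcal A_{j-1}$ for some $\gamma\ne0$. Therefore $(X^*-I,\gamma\zeta)\in W$. This is (5.2), so $L\in\mathcal E$. □

Theorems 5.1 and 5.4 prove (1.1) and give our main result.

**Corollary 5.5** *Fix $0<\eta\le\frac12$. Let $n\ge4$, $r\ge2$ and $\nu\ge\max\{2,\eta N\}$. For almost every SDO problem started at its center,*

$$K_r=\Theta\!\left(\frac{n^2}{\min\{r,n\}}\right),$$

*with constants depending only on $\eta$. For $r\ge3$ the same holds for $K_r^+$.*

**Remark 5.6** For $r=2$, Theorem 5.4 applies to the algorithm of [1] started at the center. On almost every problem it needs at least $\nu^2/(55n^2)$ inner iterations to bring the gap below $\epsilon_0$. The threshold $\epsilon_0$ depends on the problem, but not on the exponents, the updates of $\mu$ or the step sizes. It may be very small, so there is no conflict with bounds of the form $O(\sqrt n\log\frac n\epsilon)$.

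**Remark 5.7** The runs in Theorem 5.1 stay near the starting point and then take one long step. That step need not stay in any fixed neighborhood of the central path, so the exponential lower bound of [3] does not apply to them.

## 6 Conclusion

We determined, up to constants, how many iterations ideally tuned barrier terms need on generic SDO problems with a central start and with $\min\{m,N-m\}$ proportional to $N$. With $r\ge2$ terms the number is $\Theta(n^2/\min\{r,n\})$. It exceeds the corresponding number for LO by a factor $\Omega(n)$. In our construction, the barrier terms reset the eigenvalues in $O(\lceil n/r\rceil)$ steps, and SDO requires $O(n)$ further rounds of this to rotate the eigenvectors.

Our upper bounds use weights of both signs, and for $r=2$ they use functions that need not be convex. Whether positive weights achieve the same order remains open. So do the correct order of $K_r$ when $\nu=o(N)$ and quantitative estimates for $\epsilon_0$.
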